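# Weisfeiler–Lehman Without Simulation: A Short Proof of the Expressivity of Topologically-Augmented Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jones, Schardt, Bilakanti, Iyadomi and Chang showed that $k$-order equivariant networks with a persistent homology branch are at least as expressive as the $k$-dimensional Weisfeiler–Lehman ($k$-WL) test, and that their pairwise model is strictly more expressive than 3-WL. We give a short, self-contained proof of both statements. For the lower bound, we choose a network feature $x$ with as many distinct values as possible. It must determine each of its own neighborhood counts $y$, since otherwise $x+\varepsilon y$ would have more values. The argument uses no encoding of multisets and no approximation theorem, and four ReLU channels suffice. The strict gain follows because a simplex has nonzero boundary, and it extends to every $k$.

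## 1 Introduction

The Weisfeiler–Lehman (WL) tests are the usual yardstick for graph neural networks. Message passing reaches the first level of the hierarchy [15, 22]. Networks on $k$-order tensors reach $k$-WL, and networks on matrices reach 3-WL once they may multiply matrices [13]. Persistent homology supplies information of another kind, and separates some graphs that 3-WL does not [3].

Jones et al. [12] put these ingredients into one architecture and proved a WL lower bound and a strict gain for it (their Theorem 3 and Corollary 6). Their lower bound is inherited from Maron et al. [13], whose proof has three substantial inputs. Multisymmetric power sums encode multisets, universal approximation turns the resulting polynomials into a network, and the equivalence of folklore 2-WL with 3-WL handles matrix multiplication. Shorter proofs are known for analytic activations [7, 11], but they exclude ReLU, which [12] uses.

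All these proofs build a network that reproduces the test round by round, and their main effort goes into making each round injective. The theorem does not ask for such a simulation. It is enough to find one computable coloring that the test cannot refine, and such a coloring exists by finiteness. Appendix A compares this approach with earlier work.

**Contributions.** First, we prove the lower bound of [12] in full (Theorem 3): for every $k\ge2$, with node features, and with the 3-WL bound for the pairwise model. Its one network construction is the update $x\mapsto x+\varepsilon y$, and it needs no outside theorem. Second, we prove the strict gain (Corollary 5) by showing that one parameter setting detects a clique of given size in every graph. This replaces the computation of particular persistence diagrams in [12] and covers both of its vectorizations at once. Third, we obtain the strict gain over $k$-WL for all $k$ (Appendix D), which [12] announces but proves only up to 3-WL.

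## 2 Preliminaries

**Graphs and notation.** Graphs are finite, simple and nonempty, and may carry real node features. The input tensor $B$ holds the adjacency matrix $A$ in one channel and the node features on the diagonals of the others. The *type* of a tuple $\mathbf v=(v_1,\dots,v_k)$ is the real vector
$$\operatorname{tp}(\mathbf v)=\big(\mathbf 1[v_i=v_j],\,B_{v_iv_j}\big)_{i,j\le k}.$$
Write $\mathbf v[i\leftarrow w]$ for $\mathbf v$ with its $i$-th entry replaced by $w$. As $w$ ranges over the vertices, these tuples form the *$i$-th line* through $\mathbf v$. Summation along it is the linear equivariant map
$$(S_iy)(\mathbf v)=\sum_w y(\mathbf v[i\leftarrow w]).$$

**Colorings.** Fix graphs $G,G'$ with vertex sets $V,V'$, and put $\Omega_k=V^k\sqcup V'^k$. A *coloring* is a function on $\Omega_k$. Line sums, transposes and matrix products are taken within each graph separately. We write $x_a$ for the indicator of the set where $x=a$.

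We say that $x$ *determines* $y$ if $y=h\circ x$ on all of $\Omega_k$ for some function $h$. We call $x$ *balanced* if it takes each value equally often on $V^k$ and on $V'^k$. Anything determined by a balanced coloring is balanced.

**Weisfeiler–Lehman hierarchy.** We index the tests as in [12, 13]. The $k$-WL test starts from $c^{(0)}=\operatorname{tp}$. The color $c^{(t+1)}(\mathbf v)$ records $c^{(t)}(\mathbf v)$ and, for each $i$, the multiset of values of $c^{(t)}$ on the $i$-th line through $\mathbf v$. The test *distinguishes* $G$ and $G'$ if some $c^{(t)}$ is not balanced.

**Stable and coherent colorings.** A coloring $x$ of $\Omega_k$ is *stable* if it determines $\operatorname{tp}$ and every $S_ix_a$. The second condition says that $x(\mathbf v)$ determines the multiset of colors on each line through $\mathbf v$. A coloring $x$ of $\Omega_2$ is *coherent* if it determines $\operatorname{tp}$, its transpose $x^\top$, and every matrix product $x_ax_b$.

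**Proposition 1 (Certificates of equivalence).**

*(a) If $\Omega_k$ has a balanced stable coloring, then $k$-WL does not distinguish $G$ and $G'$.*

*(b) If $\Omega_2$ has a balanced coherent coloring, then 3-WL does not distinguish $G$ and $G'$.*

Both facts are classical. We prove them in Appendix B.1.

## 3 Topologically-Augmented Equivariant Graph Networks

We recall the architecture of [12], with activation $r(s)=\max(s,0)$. Other activations are treated in Appendix B.4.

**Equivariant update.** In the *$k$-order model*, a layer first maps a $k$-order tensor $X$ to
$$Y=r(\mathcal L(X)),\tag{1}$$
where $\mathcal L$ is an equivariant linear map with equivariant bias [14]. In the *pairwise model*, $k=2$ and
$$Y=r\big(\mathcal L(X)+\mathrm{MLP}_1(X)\cdot\mathrm{MLP}_2(X)\big),\tag{2}$$
with entrywise MLPs and a matrix product in each channel. The map $B\mapsto\operatorname{tp}$ is affine and equivariant, so the first layer can read the types.

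**Filtration construction.** The clique complex of the graph is built up to a chosen dimension $D$. A simplex $\sigma$ receives the score $\rho(\text{mean of }Y\text{ over }\sigma^k)$, where $\rho$ is an MLP. Its filtration value is the largest score among its faces, itself included. The persistence diagrams of the sublevel filtration are then mapped to a vector $T$.

**Feature fusion and readout.** The layer outputs $\psi(Y_{\mathbf v}\,\|\,T)$ at $\mathbf v$, for an MLP $\psi$. After the last layer, the tensor is pooled and passed to an MLP. We allow the pooling to be a sum, mean or maximum, over all entries or over the diagonal.

Taking $\psi$ to be the projection onto $Y_{\mathbf v}$ *switches the topology off*, so that the layer is just (1) or (2). Call $x:\Omega_k\to[0,\infty)$ *computable* if it is the single output channel of a stack of such layers, each with at most four output channels, run on $G$ and $G'$ with the same parameters.

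**Lemma 2 (Maximal features).** *The $k$-order model has a computable stable coloring. The pairwise model has a computable coherent coloring.*

The proof, in Appendix B.2, takes a computable coloring that determines the types and has as many values as possible.

### 3.1 Expressivity Analysis

**Theorem 3 (Lower bound via $k$-WL; [12, Theorem 3]).** *Let $k\ge2$. If $k$-WL distinguishes $G$ and $G'$, then for some parameters the $k$-order model has different outputs on them. If 3-WL distinguishes them, the same holds for the pairwise model. In both cases four channels per layer suffice.*

By Proposition 1, the coloring from Lemma 2 cannot be balanced, so the network only has to count one of its colors. The details are in Appendix B.3.

## 4 The Implemented Model

The implemented model $\Phi$ of [12] is the pairwise model with the following vectorization and fusion.

**Attention pooling.** Classes that never die are discarded. In each homological dimension, an MLP embeds every remaining persistence pair, and the embeddings are averaged with softmax weights. If there are no such pairs, the result is $0$. The vector $T$ concatenates the results for dimensions $0,\dots,D$. The embedding MLP reads the lifetime in one variant, and the normalized birth and lifetime in the other.

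**Gated fusion.** Let $Z_{uv}$ concatenate $Y_{uv}$, $\operatorname{LayerNorm}(T)$, and node-level features that we shall not use. The layer outputs
$$Y_{uv}+\operatorname{sigmoid}(\gamma(Z_{uv}))\odot\psi(Z_{uv}),\tag{3}$$
where $\gamma$ and $\psi$ are MLPs. Here $\psi=0$ switches the topology off exactly, so Theorem 3 applies to $\Phi$.

**Lemma 4 (Clique detection).** *Let $2\le q\le D$. There are parameters for which $\Phi$ is positive on every graph containing $K_{q+1}$ and zero on every other graph. This holds for both variants, and also for the $k$-order model with attention pooling.*

The proof filters the complex by dimension; see Appendix C.1.

**Strict separation beyond 3-WL.** It remains to supply a pair of graphs on which the equivariant layers miss a clique.

**Corollary 5 ([12, Corollaries 6 and 10]).** *With $D\ge3$, either variant of $\Phi$ can distinguish every pair distinguished by 3-WL or by the pairwise equivariant network of [13]. It also distinguishes a non-isomorphic pair that neither of them distinguishes.*

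As in [12], the witnesses are the rook's graph and the Shrikhande graph. The proof is in Appendix C.2.

## 5 Conclusion

The expressivity guarantees of [12] rest on two facts: a feature with the most values cannot be split further, and a simplex has nonzero boundary. Our argument trades depth for width. Performing its splits one at a time gives a network of depth $O(n^k)$ for two graphs with at most $n$ vertices, whereas simulation proofs tie the depth to the number of WL rounds. The statements in [12] place no bound on either quantity.

## A Related Works

**Simulating the WL tests.** Multisets of colors have been encoded by positional expansions [10, 22], linearly independent vectors [15], power sums [13], random hashing [1], and analytic moments [2]. The simplest earlier proof we know that covers $k$-WL is that of Bravo et al. [7]. It keeps scalar features linearly independent over $\mathbb Q$, using a lemma on zeros of analytic functions, and does not treat matrix multiplication. Hordan et al. [11] treat matrix multiplication with one channel, by density and analyticity. For their activations, both papers prove more than we do: generic parameters work, with one layer per round.

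**Exact computation of color classes.** Barceló et al. [4] evaluate counting formulas with piecewise linear networks, one coordinate per subformula. Counting logic in turn characterizes the WL tests [8]. Geerts [9] computes the indicator matrices of the stable coloring of pairs in a matrix query language. Coherent colorings go back to Weisfeiler and Leman [21], and splitting by one class at a time is the basic step of partition refinement [17]. ReLU indicator functions are standard (see, for example, [1]), and storing two quantities at different scales in one number appears in [7, 22].

**Cliques and topology.** The use of 4-cliques to separate the rook's graph from the Shrikhande graph appears in [5, 6], and persistent homology is applied to this pair in [3]. The filtration in Lemma 4 is the one chosen in [12]. The graphs in Appendix D are Cai–Fürer–Immerman graphs [8] in the form used by [16, 19]. Their WL equivalence is known [16, Lemma 4.4], and our check uses the usual device of moving the parity defect.

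**Positioning of our work.** Our contribution is to apply maximality to the features that a network can compute. The network then only has to split one color class without merging any others, which removes the injectivity step of the simulation proofs. The same paragraph handles line sums and matrix products.

## B Deferred Proofs from Sections 2 and 3

### B.1 Proof of Proposition 1 (Certificates of equivalence)

*Proof.* (a) Let $x$ be balanced and stable. It determines $c^{(0)}$. If $c^{(t)}=h\circ x$, then the multiset of $c^{(t)}$ on a line is the image under $h$ of the multiset of $x$ on that line. By stability, $x$ then determines $c^{(t+1)}$. So $x$ determines every $c^{(t)}$, and all of them are balanced.

(b) Let $x$ be balanced and coherent, and color triples by
$$y(u,v,w)=\big(x(u,v),\,x(v,w),\,x(w,u)\big).$$
This determines the type of the triple. For fixed $u,v$, the number of $w$ with $y(u,v,w)=(a,b,c)$ is
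$$x_a(u,v)\cdot(x_bx_c)(v,u).\tag{4}$$
By coherence, $x(u,v)$ determines $x(v,u)$, and hence determines (4). This is stability along the third line. The other two lines follow because rotating a triple rotates the entries of $y$. Since (4) is a function of the balanced coloring $x$, its sum over $(u,v)$ is the same in both graphs. Thus $y$ is balanced, and (a) applies. □

### B.2 Proof of Lemma 2 (Maximal features)

*Proof.* Only finitely many types occur, so some affine function takes distinct positive values on them. One layer therefore computes a coloring that determines $\operatorname{tp}$. Among all computable colorings that determine $\operatorname{tp}$, choose $x$ with the most values. This is possible because $\Omega_k$ is finite.

Choose $\delta>0$ such that distinct values of $x$ differ by at least $\delta$. For each value $a$,
$$x_a=\frac{r(x-a+\delta)-2\,r(x-a)+r(x-a-\delta)}{\delta}.\tag{5}$$
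Let $y$ be any of the remaining functions that $x$ is required to determine: $S_ix_a$ in the $k$-order model, and $x^\top$ or $x_ax_b$ in the pairwise model. Then $y\ge0$, and $x+\varepsilon y$ is computable for every $\varepsilon>0$:

- For $y=S_ix_a$, one layer outputs $x$ and the three ReLU terms of (5). The next layer forms $x+\varepsilon y$ linearly.
- For $y=x^\top$, the map $x\mapsto x+\varepsilon y$ is itself linear and equivariant.
- For $y=x_ax_b$, use (2) with $\mathcal L$ the identity and with the MLPs $\varepsilon x_a$ and $x_b$ given by (5).

In each case the final ReLU does nothing, since $x+\varepsilon y\ge0$.

Take $\varepsilon$ with $\varepsilon\max y<\delta$. Then $x+\varepsilon y$ separates all tuples that $x$ separates, so it determines $\operatorname{tp}$. If two tuples had equal $x$ and different $y$, it would separate them too, and would have more values than $x$. Hence $x$ determines $y$. □

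### B.3 Proof of Theorem 3 (Lower bound)

*Proof.* Switch the topology off and take $x$ from Lemma 2, with $k=2$ for the pairwise model. By Proposition 1, $x$ is not balanced. So some value $a$ occurs $N$ times in $G$ and $N'\ne N$ times in $G'$. By (5), two more layers compute $S_1\cdots S_kx_a$, which is constantly $N$ on $G$ and constantly $N'$ on $G'$.

On a graph with $n$ vertices, each allowed pooling sends the constant tensor $N$ to $n^jN$, where $j\ge0$ depends only on the pooling. If the graphs have the same order, the pooled values therefore differ. If their orders differ, use the constant tensor $S_1\cdots S_k1=n^k$ instead. In either case, let the readout MLP be the identity. □

### B.4 Other Activations

Theorem 3, without its bound on the width, holds for any continuous non-polynomial activation $\eta$. For this extension alone we quote a standard fact: any function on a finite subset of $\mathbb R^d$ is interpolated exactly by an $\eta$-network with one hidden layer [18, Theorem 5.1].

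Each ReLU unit above receives finitely many inputs $s$ on $G$ and $G'$. On those inputs, $r(s)=\sum_jc_j\,\eta(\alpha_js+\beta_j)$ for suitable coefficients. Replace the unit by these $\eta$-units and absorb the sum into the affine maps that follow. In the last layer the sum commutes with pooling, because the tensors are constant. The fusion and readout MLPs also receive finitely many inputs and can be interpolated. Both outputs are unchanged.

## C Deferred Proofs from Section 4

### C.1 Proof of Lemma 4 (Clique detection)

*Proof.* In the first layer take $Y=A$ and let $\rho$ be the identity. A $p$-simplex has score $p/(p+1)$, which increases strictly with $p$. The sublevel complexes are therefore the skeleta of the clique complex.

Along this filtration, homology in dimension $q-1$ is first $0$, then $\ker\partial_{q-1}$, and finally $\ker\partial_{q-1}/\operatorname{im}\partial_q$. So there is a finite persistence pair in that dimension exactly when $\partial_q\ne0$. A $q$-simplex has nonzero boundary, so this happens exactly when the graph contains $K_{q+1}$.

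Let the embedding MLP be the constant $(1,0,\dots,0)$ in dimension $q-1$, and zero in the other dimensions. Softmax weights sum to one. Thus, in either variant, $T$ is a fixed standard basis vector $e_j$ if the clique is present, and $T=0$ otherwise.

Since $T$ has at least two coordinates, the $j$-th coordinate $s$ of $\operatorname{LayerNorm}(T)$, with unit gain and zero bias, is positive in the first case and zero in the second. Put $\gamma=0$ and let $\psi$ return $2s$. Then (3) has entries $A_{uv}+s$, so its diagonal is constantly $s$. Diagonal pooling and the identity readout finish the proof. For pooling over all entries, first append a layer that copies the trace to every entry.

In the $k$-order model, take $Y_{\mathbf v}=A_{v_1v_2}$, which gives the same scores, and let $\psi$ return $T_j$. □

### C.2 Proof of Corollary 5 (Strict separation beyond 3-WL)

*Proof.* Theorem 3 covers the pairs distinguished by 3-WL. Setting $\psi=0$ in (3) recovers the equivariant network. (The blocks of [13] are compositions of layers (2), since a signed value $z$ can be carried as the pair $r(z),r(-z)$.)

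The rook's graph $R$ and the Shrikhande graph $S$ are the Cayley graphs of $\mathbb Z_4^2$ with connection sets
$$\{(a,0),(0,a):a\ne0\}\qquad\text{and}\qquad\{\pm(1,0),\pm(0,1),\pm(1,1)\}.$$
A row of $R$ is a $K_4$. In $S$ the neighbors of each vertex induce a hexagon, so there is no $K_4$. The graphs are thus non-isomorphic, and Lemma 4 with $q=3$ separates them.

Both graphs are 6-regular on 16 vertices, and any two distinct vertices have exactly two common neighbors [20]. With $J$ the all-ones matrix, both therefore satisfy
$$A^2=4I+2J,\qquad AJ=JA=6J,\qquad J^2=16J.\tag{6}$$
The real functions on $\Omega_2$ determined by $\operatorname{tp}$ are the symmetric matrices $\alpha I+\beta A+\lambda J$, with the same coefficients in both graphs. By (6), this space is closed under matrix products. So $\operatorname{tp}$ is coherent. It is also balanced, and by Proposition 1(b), 3-WL does not distinguish $R$ and $S$.

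The same space is closed under entrywise maps. It is also closed under the equivariant linear maps of [14], which are generated by transposition, restriction to the diagonal and multiplication by $J$. Every channel of an equivariant network therefore lies in this space, and has the same multisets of diagonal and off-diagonal entries on $R$ and $S$. The outputs agree. □

## D Strict Separation for Every $k$

The following extension is not used above.

**Corollary 6.** *For every $k\ge2$, the $k$-order model with attention pooling and $D\ge k$ is strictly more expressive than $k$-WL.*

*Proof.* By Theorem 3, Lemma 4 and Proposition 1(a), it suffices to find two graphs with a balanced stable coloring of $\Omega_k$, exactly one of which contains $K_{k+1}$.

*The graphs.* Let $Q=\{0,\dots,k\}$. Define a graph $W$ whose *part* $i\in Q$ consists of the vertices $(i,s)$ with $s\in\mathbb F_2^{Q\setminus\{i\}}$. Join $(i,s)$ and $(j,t)$ when $i\ne j$ and $s_j=t_i$. Let $G$ be induced by the vertices with $s$ of even weight. Let $G'$ be induced by those of odd weight in part $0$ and even weight in the other parts.

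The vertices $(i,0)$ form a $K_{k+1}$ in $G$. Any $K_{k+1}$ in $W$ has one vertex in each part, and its total weight is even because its bits are equal in pairs. So $G'$ contains none.

*The coloring.* Let $\Gamma$ be the additive group of bit assignments $g_{ij}=g_{ji}$ to the two-element subsets of $Q$. It acts on $W$ by the automorphisms $(i,s)\mapsto(i,(s_j+g_{ij})_j)$. Color each $k$-tuple of $G$ or $G'$ by its $\Gamma$-orbit in $W^k$. This determines its type.

For $H,H'\in\{G,G'\}$, say that $g$ *matches* part $m$ if it maps that part of $H$ onto that part of $H'$. This is a condition on the parity of $\sum_jg_{mj}$, and it holds as soon as $g$ sends one vertex of that part of $H$ into $H'$. Given at most $k$ parts, we can *repair* $g$ to match them all: choose a part $j$ outside them, and flip $g_{mj}$ for each unmatched $m$ among them. The action on those of them already matched does not change.

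*Balance.* Fix the parts to which the $k$ entries of a tuple belong. An element of $\Gamma$ matching these parts gives a color-preserving bijection between the corresponding tuples of $G$ and of $G'$.

*Stability.* Let $\mathbf v$ be a tuple of $H$ and $\mathbf v'=g\mathbf v$ a tuple of $H'$. Fix a position $i$ and a part $m$. The element $g$ already matches the parts of the $k-1$ entries other than $v_i$. Repair it to an element $g'$ that matches these parts and $m$. Then
$$g'\big(\mathbf v[i\leftarrow w]\big)=\mathbf v'[i\leftarrow g'w]$$
for every $w$ in part $m$ of $H$, and $g'w$ runs through part $m$ of $H'$. Letting $m$ vary shows that the $i$-th lines through $\mathbf v$ and $\mathbf v'$ carry the same multiset of colors. □
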